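\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal{U}}}
\newcommand{\Cl}{C_h^{\mathrm{lin}}}
\newcommand{\lo}{\underline{\sigma}}
\newcommand{\hi}{\bar{\sigma}}

\title{\LARGE \bf A Short Convergence Proof for\\ Hybrid Sequential Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic error bound of Huang and Grammatico for hybrid sequential feedback optimization. The setting is theirs: a smooth contractive plant with measured state, a smooth cost that is strongly convex in the input, and a spectral condition on the step size. The bound follows, with its original constant, from three scalar inequalities and one elementary lemma on recursive least squares (RLS). We prove it for all weights tending to zero, both for the extremum seeking variant and for the RLS variant under the uniform excitation used in the original proof. For weights of order $o(1/k)$, including all nonincreasing summable weights, no excitation is needed. The original statement asks only for a rank condition in place of uniform excitation. A counterexample with nonmonotone summable weights shows that this is not enough.
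\end{abstract}

\section{Introduction}
Feedback optimization steers a plant toward an optimal steady state by running an optimization algorithm on measured outputs. The algorithm needs the steady-state sensitivity of the plant. Sequential feedback optimization (SFO) \cite{sfo} approximates it by linearizing at the current state. Its hybrid extension, H-SFO \cite{hsfo}, blends in a data-driven direction with a vanishing weight. That direction comes from recursive least squares (RLS) \cite{picallo} or from extremum seeking control (ESC). The main result of \cite{hsfo}, Theorem~1, is an explicit bound on the asymptotic distance between the input and the optimizer.

The proof in \cite{hsfo}, which is the only one we know, has two parts. The first compares H-SFO with an ideal scheme whose convergence is imported from \cite{sfo}. It uses a Perron--Frobenius weighting and estimates of convolution sums. The second bounds the RLS estimation error. It builds a regression model for the plant, bounds the two residuals of this model, and invokes the stability theory of uniformly observable and controllable Kalman filters \cite{jazwinski}.

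This paper shortens both parts. We compare the iterates with the optimizer itself and take upper limits after a single step, which leaves three inequalities between three numbers. For RLS, we observe that the accuracy of the estimate is irrelevant, since only its size enters. We bound that size directly by the size of the covariance. No ideal trajectory, regression model or filter stability theorem is needed, and no lemma of \cite{hsfo} or \cite{sfo} is assumed.

The contributions, under the plant, cost and step-size assumptions of \cite{hsfo}, are as follows. First, we prove the bound for ESC and for uniformly excited RLS, with summability of the weights $\lambda_k$ relaxed to $\lambda_k\to0$. Second, we prove it for RLS without any excitation when $k\lambda_k\to0$. Third, we correct one hypothesis. The statement in \cite{hsfo} assumes a rank condition on the input increments, while its proof passes from that condition to a uniform lower bound on their Gram matrices. This implication fails, and the statement read literally is false for some nonmonotone summable weights (Section~\ref{sec:example}). For RLS, we therefore prove the theorem under the excitation condition that its original proof uses, and also exactly as stated whenever the weights are nonincreasing.

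\section{Problem Formulation}
As in the convergence analysis of \cite[Sec.~IV]{hsfo}, the output is the state:
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k),\qquad y_k=x_k\in\R^n .
\end{equation}
Here $f$ is continuously differentiable, and the inputs lie in a compact convex set $\U\subset\R^p$. Norms are Euclidean or induced. A function of two arguments is called $L$-Lipschitz if its increment is at most $L$ times the sum of the norms of the two argument increments. The next two assumptions are those of \cite{hsfo}.

\begin{assum}\label{ass:plant}
(i) Each map $f(\cdot,u)$ is $\rho_f$-Lipschitz, with $\rho_f\in(0,1)$. (ii) We have $\|\nabla_uf\|\le G_u^f$ with $G_u^f>0$, and $\nabla_xf$, $\nabla_uf$ are $L_{f,x}$- and $L_{f,u}$-Lipschitz. (iii) The map $h$ defined by $h(u)=f(h(u),u)$ is $L_h$-Lipschitz on $\U$.
\end{assum}

By (i), the map $h$ is well defined, and the implicit function theorem gives $\nabla h(u)=H(h(u),u)$, where
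\begin{equation}\label{eq:H}
H(x,u):=\big(I-\nabla_xf(x,u)\big)^{-1}\nabla_uf(x,u).
\end{equation}

\begin{assum}\label{ass:cost}
The cost $J:\U\times\R^n\to\R$ has partial gradients $\nabla_uJ$, $\nabla_yJ$ that are bounded by $G_u^J$, $G_y^J$ and are $L_{J,u}$- and $L_{J,y}$-Lipschitz. Each map $\nabla_uJ(\cdot,y)$ is $\mu_J$-strongly monotone. All five constants are positive.
\end{assum}

Let $u^\ast$ minimize $J(u,h(u))$ over $\U$, and put $x^\ast:=h(u^\ast)$. The gradient of this reduced cost is $d(h(u),u)$, where
\begin{equation}\label{eq:d}
d(x,u):=\nabla_uJ(u,x)+H(x,u)^\top\nabla_yJ(u,x).
\end{equation}
Hence, for every $\alpha>0$, first-order optimality reads
\begin{equation}\label{eq:fixed}
u^\ast=\proj\big(u^\ast-\alpha\,d(x^\ast,u^\ast)\big).
\end{equation}

\section{The Hybrid SFO Scheme}
Fix a step size $\alpha>0$, weights $\lambda_k\in[0,1]$, and a probing signal with $\|\omega_k\|\le\bar\omega$. Starting from $u_0\in\U$, H-SFO couples \eqref{eq:plant} with
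\begin{equation}\label{eq:update}
u_{k+1}=\proj\big(u_k-\alpha[(1-\lambda_k)d_k+\lambda_kd_k^{\mathrm c}]+\omega_k\big),
\end{equation}
where $d_k:=d(x_k,u_k)$ is the SFO direction and $d_k^{\mathrm c}$ is one of two corrections.

\textbf{H-SFO-ESC.} Here $\bar\omega=0$ and
\begin{align*}
d_k^{\mathrm c}&=\nabla_uJ(u_k,x_k)+F_{\mathrm L}\big[\xi_k\,F_{\mathrm H}[J_k^\delta]\big],\\
J_k^\delta&=J\big(u_k,f(x_k,\proj(u_k+\delta_k))\big).
\end{align*}
The vectors $\delta_k$ and $\xi_k$ have sinusoidal entries, and $F_{\mathrm L}$, $F_{\mathrm H}$ are stable linear filters.

\textbf{H-SFO-RLS.} Here
\[
d_k^{\mathrm c}=\nabla_uJ(u_k,x_k)+\hat H_k^\top\nabla_yJ(u_k,x_k).
\]
Write $\Delta u_k:=u_k-u_{k-1}$, with any $u_{-1}\in\U$, and set $\Phi_k:=\Delta u_{k-1}^\top\otimes I_n$ and $z_k:=x_k-x_{k-1}$. As in \cite[App.~C]{hsfo}, the estimate $\theta_k:=\mathrm{vec}(\hat H_k)$ evolves by
\begin{equation}\label{eq:rls}
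\begin{aligned}
K_k&=\Sigma_{k-1}\Phi_k^\top\big(\Sigma_m+\Phi_k\Sigma_{k-1}\Phi_k^\top\big)^{-1},\\
\theta_k&=\theta_{k-1}+K_k(z_k-\Phi_k\theta_{k-1}),\\
\Sigma_k&=(I-K_k\Phi_k)\Sigma_{k-1}+\Sigma_p ,
\end{aligned}
\end{equation}
where $\Sigma_0\succ0$ and $0\prec\lo I\preceq\Sigma_p,\Sigma_m\preceq\hi I$. We say that the regressors are \emph{uniformly exciting} if, for some $T\in\mathbb N$ and $\beta>0$,
\begin{equation}\label{eq:pe}
\sum_{i=k}^{k+T}\Phi_i^\top\Phi_i\succeq\beta I\quad\text{for all large }k.
\end{equation}
This is the condition used in \cite[App.~C]{hsfo}. It is stronger than the condition stated in \cite[Assumption~3]{hsfo}, namely
\begin{equation}\label{eq:rank}
\mathrm{rank}(\Delta u_k,\dots,\Delta u_{k+T})=p\quad\text{for all }k>0.
\end{equation}

\emph{Relation to existing arguments.} The one-step estimates for the plant and the gradient, and the Lipschitz constant of $H$, are adapted from \cite{hsfo,sfo} and are reproved here. Estimates relative to the optimizer also appear in \cite{stoch} for stochastic SFO and in \cite{carnevale} for exact sensitivities, in both cases without a data-driven correction. Closing a feedback loop through upper limits is the asymptotic-gain method of small-gain theory \cite{teel,jiang}. In Lemma~\ref{lem:rls}, the quadratic Lyapunov function is classical. The comparison of the Kalman prediction step with multiplication by a scalar is used in \cite{battistelli}, and the summation over an excitation window comes from RLS with exponential forgetting \cite{johnstone}. Our contribution is the short proof assembled from these ideas, the excitation-free case, and the counterexample.

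\section{Convergence Analysis}
\subsection{An auxiliary lemma}
The only lemma concerns the recursion \eqref{eq:rls} with arbitrary data. It assumes no relation between $z_k$ and $\Phi_k$.

\begin{lem}\label{lem:rls}
Let $(\Phi_k)$ and $(z_k)$ in \eqref{eq:rls} be bounded. Then $\|\theta_k\|=O(k)$. If \eqref{eq:pe} holds, then $(\theta_k)$ is bounded, and it tends to zero if moreover $z_k=0$ for all large $k$.
\end{lem}

The proof is in Appendix~\ref{app:rls}. The last assertion is needed only for the counterexample.

\subsection{Main convergence result}
We use the constants of \cite{hsfo}:
\begin{gather*}
\Cl:=\frac{(1-\rho_f)L_{f,u}+G_u^fL_{f,x}}{(1-\rho_f)^2},\quad
\bar G:=G_u^J+\frac{G_y^JG_u^f}{1-\rho_f},\\
C_1:=L_hL_{J,y}+G_y^J\Cl(1+L_h),\\
C_2:=L_{J,u}+L_hL_{J,y},\quad
q:=\sqrt{1-2\alpha\mu_J+\alpha^2L_{J,u}^2},\\
M:=\begin{bmatrix}q+\alpha C_1&\alpha C_2\\ G_u^f&\rho_f\end{bmatrix}.
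\end{gather*}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:plant}--\ref{ass:cost} hold, that the spectral radius satisfies $\rho(M)<1$, and that $\lambda_k\to0$. Consider any of the following cases:
\begin{itemize}
\item[(a)] H-SFO-ESC;
\item[(b)] H-SFO-RLS with uniform excitation \eqref{eq:pe};
\item[(c)] H-SFO-RLS with $k\lambda_k\to0$.
\end{itemize}
Then
\begin{multline}\label{eq:bound}
\limsup_{k\to\infty}\|u_k-u^\ast\|\\
\le\frac{\alpha G_y^J\Cl L_h(\alpha\bar G+\bar\omega)+(1-\rho_f)\bar\omega}{(1-\rho_f)(1-\rho(M))}.
\end{multline}
\end{thm}

The proof is in Appendix~\ref{app:main}. The bound \eqref{eq:bound} is that of \cite[Theorem~1]{hsfo}, where the weights are assumed summable. Case (c) covers every nonincreasing summable sequence, because $k\lambda_k\le2\sum_{i>k/2}\lambda_i\to0$. In particular, it covers all the weight schedules simulated in \cite{hsfo}.

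\section{A Counterexample}\label{sec:example}
This section shows that \eqref{eq:pe} cannot be weakened to \eqref{eq:rank} in case (b), even for summable weights. It plays no role in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:example}
There is an instance of H-SFO-RLS that satisfies Assumptions~\ref{ass:plant}--\ref{ass:cost}, $\rho(M)<1$, $\sum_k\lambda_k<\infty$ and the rank condition \eqref{eq:rank}, but violates \eqref{eq:bound}.
\end{prop}

The construction is in Appendix~\ref{app:example}. An input with no effect on the plant is probed with a tiny copy of the next output, so that RLS assigns it a huge sensitivity. One small weight then pushes this input to the boundary of $\U$, and the process is repeated with a smaller probe.

\section{Conclusion}
Under the plant, cost and step-size assumptions of \cite{hsfo}, the H-SFO error bound needs only one property of the correction: its weighted size must tend to zero. This holds for ESC and uniformly excited RLS whenever $\lambda_k\to0$, and for arbitrary RLS data whenever $k\lambda_k\to0$. A rank condition with summable weights does not guarantee it.

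\useRomanappendicesfalse
\appendices

\section{Proof of Lemma~\ref{lem:rls}}\label{app:rls}
Put $S_k:=(I-K_k\Phi_k)\Sigma_{k-1}$, so that $\Sigma_k=S_k+\Sigma_p$. The matrix inversion lemma turns \eqref{eq:rls} into
\begin{align}
S_k^{-1}&=\Sigma_{k-1}^{-1}+\Phi_k^\top\Sigma_m^{-1}\Phi_k,\label{eq:info1}\\
S_k^{-1}\theta_k&=\Sigma_{k-1}^{-1}\theta_{k-1}+\Phi_k^\top\Sigma_m^{-1}z_k.\label{eq:info2}
\end{align}

\emph{Step 1 (the covariance bounds the estimate).} Let
\[
V_k:=\theta_k^\top\Sigma_k^{-1}\theta_k,\qquad s_k:=\max_{j\le k}\|\Sigma_j\|.
\]
Multiply \eqref{eq:info2} by $2\theta_k^\top$ and apply $2v^\top Pw\le v^\top Pv+w^\top Pw$, valid for $P\succ0$, to both terms on the right. By \eqref{eq:info1}, this gives
\[
\theta_k^\top S_k^{-1}\theta_k\le V_{k-1}+\|z_k\|^2/\lo .
\]
Also $0\prec S_k\preceq\Sigma_k-\lo I\preceq(1-\lo/s_k)\Sigma_k$. Therefore
\begin{equation}\label{eq:V}
V_k\le(1-\lo/s_k)\big(V_{k-1}+\|z_k\|^2/\lo\big).
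\end{equation}
Choose $c$ with $V_0\le cs_0$ and $\sup_k\|z_k\|^2\le c\lo^2$. Since $(1-\lo/s_k)(s_k+\lo)\le s_k$, induction gives $V_k\le cs_k$. Hence
\[
\|\theta_k\|^2\le s_kV_k\le cs_k^2 .
\]

\emph{Step 2 (size of the covariance).} By \eqref{eq:info1}, $S_k\preceq\Sigma_{k-1}$. Thus $s_k\le s_0+k\hi$, and $\|\theta_k\|=O(k)$.

Now assume \eqref{eq:pe}. Since $\Sigma_{k-1}\succeq\lo I$ for $k\ge2$ and $(\Phi_k)$ is bounded, \eqref{eq:info1} shows that $(S_k^{-1})$ is bounded. So $\Sigma_p\preceq\kappa S_k$ for some constant $\kappa>0$, that is, $\Sigma_k\preceq(1+\kappa)S_k$. With $\eta:=1/(1+\kappa)$, we get
\[
\Sigma_k^{-1}\succeq\eta S_k^{-1}\succeq\eta\big(\Sigma_{k-1}^{-1}+\Phi_k^\top\Phi_k/\hi\big).
\]
Applying this $T+1$ times and using \eqref{eq:pe} gives $\Sigma_{k+T}^{-1}\succeq\eta^{T+1}(\beta/\hi)I$ for all large $k$. Hence $(s_k)$ is bounded, and so is $(\theta_k)$. If also $z_k=0$ for large $k$, then \eqref{eq:V} gives $V_k\to0$, and so $\theta_k\to0$. \hfill$\blacksquare$

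\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Define the three errors
\[
a_k:=\|u_k-u^\ast\|,\ \ b_k:=\|x_k-x^\ast\|,\ \ e_k:=\|x_k-h(u_k)\|,
\]
and write $H_k:=H(x_k,u_k)$ and $H_\ast:=H(x^\ast,u^\ast)=\nabla h(u^\ast)$. Assumption~\ref{ass:plant}(iii) gives $\|H_\ast\|\le L_h$.\footnote{If $\U$ has empty interior, project $\nabla_uJ$, the columns of $H^\top$ and the perturbation $w_k$ of Step~1 onto the subspace parallel to $\U$. This changes neither \eqref{eq:fixed} nor \eqref{eq:pert} and increases no constant, and the bound on $H_\ast$ then holds.}
Since $\|\nabla_xf\|\le\rho_f$, we have $\|(I-\nabla_xf)^{-1}\|\le1/(1-\rho_f)$. Thus $\|H\|\le G_u^f/(1-\rho_f)$ and $\|d_k\|\le\bar G$. Let $A_k,B_k$ and $A_\ast,B_\ast$ be the values of $\nabla_xf,\nabla_uf$ at $(x_k,u_k)$ and $(x^\ast,u^\ast)$. The identity
\[
(I-A_k)(H_k-H_\ast)=B_k-B_\ast+(A_k-A_\ast)H_\ast
\]
then yields
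\begin{equation}\label{eq:Hlip}
\|H_k-H_\ast\|\le\Cl(a_k+b_k).
\end{equation}

\emph{Step 1 (the correction vanishes).} From $x^\ast=f(x^\ast,u^\ast)$ we get
\begin{equation}\label{eq:b}
b_{k+1}\le\rho_fb_k+G_u^fa_k .
\end{equation}
As $\U$ is compact, all three error sequences are bounded, and so is $(x_k)$. In case (a), $(J_k^\delta)$ is bounded by continuity, so $(d_k^{\mathrm c})$ is bounded by stability of the filters. In cases (b) and (c), the data $\Phi_k,z_k$ are bounded, and Lemma~\ref{lem:rls} gives $\|d_k^{\mathrm c}\|=O(1)$ and $\|d_k^{\mathrm c}\|=O(k)$, respectively. In every case $\lambda_kd_k^{\mathrm c}\to0$. Setting $w_k:=\omega_k+\alpha\lambda_k(d_k-d_k^{\mathrm c})$, we can write \eqref{eq:update} as
\begin{equation}\label{eq:pert}
u_{k+1}=\proj(u_k-\alpha d_k+w_k),\quad\limsup_{k\to\infty}\|w_k\|\le\bar\omega .
\end{equation}

\emph{Step 2 (one-step estimates).} The projection is nonexpansive, so $\|u_{k+1}-u_k\|\le\alpha\bar G+\|w_k\|$. Together with $h(u_k)=f(h(u_k),u_k)$, this gives
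\begin{equation}\label{eq:e}
e_{k+1}\le\rho_fe_k+L_h(\alpha\bar G+\|w_k\|).
\end{equation}
Next, split
\begin{align*}
d_k-d(x^\ast,u^\ast)={}&\big[\nabla_uJ(u_k,x_k)-\nabla_uJ(u^\ast,x_k)\big]\\
&+\big[\nabla_uJ(u^\ast,x_k)-\nabla_uJ(u^\ast,x^\ast)\big]\\
&+H_\ast^\top\big[\nabla_yJ(u_k,x_k)-\nabla_yJ(u^\ast,x^\ast)\big]\\
&+(H_k-H_\ast)^\top\nabla_yJ(u_k,x_k).
\end{align*}
If $v$ denotes the first bracket, expanding the square and using Assumption~\ref{ass:cost} gives $\|u_k-u^\ast-\alpha v\|\le qa_k$. Subtracting \eqref{eq:fixed} from \eqref{eq:pert} and using \eqref{eq:Hlip}, we obtain
\begin{align*}
a_{k+1}\le{}&qa_k+\alpha L_{J,u}b_k+\alpha L_hL_{J,y}(a_k+b_k)\\
&+\alpha G_y^J\Cl(a_k+b_k)+\|w_k\| .
\end{align*}
Insert $b_k\le L_ha_k+e_k$ in the second line only. With $M_{11}=q+\alpha C_1$, the result is
\begin{equation}\label{eq:a}
a_{k+1}\le M_{11}a_k+\alpha C_2b_k+\alpha G_y^J\Cl e_k+\|w_k\|.
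\end{equation}

\emph{Step 3 (upper limits).} Let $a,b,e$ be the upper limits of $a_k,b_k,e_k$, which are finite by Step~1. Taking upper limits in \eqref{eq:b}, \eqref{eq:e} and \eqref{eq:a} gives
\begin{gather*}
b\le\frac{G_u^f\,a}{1-\rho_f},\qquad e\le\frac{L_h(\alpha\bar G+\bar\omega)}{1-\rho_f},\\
a\le M_{11}a+\alpha C_2b+\alpha G_y^J\Cl e+\bar\omega .
\end{gather*}
The number $r:=\rho(M)<1$ is the larger root of $(r-M_{11})(r-\rho_f)=\alpha C_2G_u^f$. Hence $\rho_f<r<1$ and
\[
M_{11}+\frac{\alpha C_2G_u^f}{1-\rho_f}\le M_{11}+\frac{\alpha C_2G_u^f}{r-\rho_f}=r .
\]
It follows that $(1-r)a\le\alpha G_y^J\Cl e+\bar\omega$. Substituting the bound on $e$ gives \eqref{eq:bound}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
Take $n=1$, $p=2$, $\U=[-21,21]^2$, $\alpha=1$, $\bar\omega=5$, and
\[
f(x,u)=\tfrac14(x+u^{(1)}),\quad J(u,y)=\tfrac12\|u\|^2+y-\tfrac13u^{(1)}.
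\]
Then $h(u)=u^{(1)}/3$ and $u^\ast=0$. The assumptions hold with $\rho_f=G_u^f=1/4$, $L_h=1/3$, $L_{f,x}=L_{f,u}=0$, $\mu_J=L_{J,u}=G_y^J=1$, $L_{J,y}=1/2$ and a finite $G_u^J$. Hence
\[
\Cl=0,\qquad M=\begin{bmatrix}1/6&7/6\\1/4&1/4\end{bmatrix},\qquad\rho(M)=\tfrac34,
\]
and the right side of \eqref{eq:bound} equals $20$. Fix any admissible tuning and initialization of \eqref{eq:rls}. With $\gamma:=(1/3,0)$, the update \eqref{eq:update} becomes
\[
u_{k+1}=\proj\big(\omega_k-\lambda_k(\theta_k-\gamma)\big).
\]

Start from $x_0=1$ and $u_0=(-1,0)$. We will choose $\lambda_k$ and $\omega_k$ so that the inputs follow the cycle
\[
u_{3i}=(-1,0),\quad u_{3i+1}=(0,0),\quad u_{3i+2}=(4,v_i),
\]
with $v_i\ne0$. No three consecutive inputs are then collinear, so \eqref{eq:rank} holds with $T=1$. Moreover, $x_k=1$ if $3$ divides $k$, and $x_k=0$ otherwise.

The choice is made in consecutive stages $j=1,2,\dots$. In stage $j$, put $N:=21\cdot2^j$ and $\theta^\circ:=(0,N)$. Set $\lambda_k=0$ and let $\omega_k$ be the next point of the cycle, with $v_i=1/N$. Then $\|\omega_k\|\le5$ and $u_{k+1}=\omega_k$. Continue until the first time $k\equiv1\pmod3$ in the stage at which $\|\theta_k-\theta^\circ\|\le1$.

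Such a time exists. Otherwise, for all large $k$, the inputs would be periodic, so that \eqref{eq:rank} would imply \eqref{eq:pe}. We would also have $x_k=Nu_{k-1}^{(2)}$, and hence $z_k=\Phi_k\theta^\circ$, for all large $k$. The sequence $\theta_k-\theta^\circ$ obeys \eqref{eq:rls} with data $z_k-\Phi_k\theta^\circ$, so Lemma~\ref{lem:rls} would give $\theta_k\to\theta^\circ$, a contradiction.

At that time, end the stage by choosing instead
\[
\lambda_k=2^{-j},\qquad\omega_k=(4,0)+\lambda_k(\theta_k-\theta^\circ-\gamma).
\]
Then $\|\omega_k\|\le4+2/3<5$ and
\[
u_{k+1}=\proj\big((4,0)-\lambda_k\theta^\circ\big)=(4,-21),
\]
which respects the cycle. This happens once in every stage. Thus $\sum_k\lambda_k=1$, while $\limsup_k\|u_k-u^\ast\|\ge21>20$. \hfill$\blacksquare$

\end{document}
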